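# Augmented Lagrangian Gossiping in Networked Systems: A Short Pathwise Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Jakovetić, Xavier, and Moura for P–AL–G, the randomized Gauss–Seidel iteration that updates the primal variables in their augmented Lagrangian gossip algorithm. The theorem states that, almost surely, the iterates approach the solution set and the objective approaches its minimum. We give a short proof that follows a single sample path and takes no expectations. Each update is nonexpansive in the block maximum norm. Near a limit point, an update that would move that point cannot occur, because it would push the objective below its limit. The remaining updates cannot lead away from that point. Probability is needed only to know that every block is updated infinitely often. The same argument shows that the iterates converge to a single solution, for every update order with this property.

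**Keywords:** Augmented Lagrangian, gossip, Gauss–Seidel method, nonexpansive map, almost sure convergence

## I. Introduction

Sensor networks and other systems without a coordinator often have to agree on a decision while each node keeps its own data. Their nodes wake at unpredictable times and their messages get lost, so the order of local computations cannot be prescribed. A standard model asks $N$ nodes to solve

$$
\text{minimize } \sum_{i=1}^N f_i(x)\quad \text{subject to } x\in\mathcal X_i,\quad i=1,\dots,N, \tag{1}
$$

where only node $i$ knows the cost $f_i$ and the set $\mathcal X_i$.

Jakovetić, Xavier, and Moura [1] address (1) with the augmented Lagrangian gossiping algorithm **AL–G**. Its outer loop is the classical method of multipliers. Its inner loop, P–AL–G, minimizes the augmented Lagrangian over one randomly selected block at a time. Their main result, [1, Theorem 4], is the almost sure convergence of P–AL–G.

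This paper derives that theorem from two elementary facts: the sublevel sets of the augmented Lagrangian are bounded, and the updates are nonexpansive. Both are proved here, and no result of [1] is used.

**Comparison with existing work.** Convergence proofs for block methods differ in the quantity that they track and in what they require of the update order. We group them accordingly.

**Proofs for random orders.** Reference [1] tracks the expected decrease of the objective. It proves continuity of the block-optimal value functions and bounds the expected decrease away from zero outside each neighborhood of the solution set. It then uses the Borel–Cantelli lemma for the iterates and a hitting time estimate for the objective values. Later proofs use a recursion for the expected optimality gap [2] (see also [3, Section 11.2]) or the supermartingale convergence theorem [4]. Reference [5] treats general random schedules through a conditional Borel–Cantelli lemma, and obtains convergence of the whole sequence from the Kurdyka–Łojasiewicz inequality.

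**Proofs for deterministic orders.** Reference [6] treats essentially cyclic orders, [7] treats the greedy order, and [8] treats arbitrary orders for dual ascent with strictly convex primal costs. Reference [9] exploits nonexpansiveness in the maximum norm for asynchronous network algorithms with bounded gaps between updates.

The argument closest to ours is that of Elsner, Koltracht, and Neumann [10] for products of paracontractions. From it we borrow the idea of sorting the maps according to whether they fix a given limit point. A paracontraction must bring each point that it moves strictly closer to its fixed points, and the updates of P–AL–G need not do this in the maximum norm. Our observation is that the norm only has to supply the weak inequality, because the objective supplies the strict one.

The resulting proof needs no estimate of the decrease per step, no summability argument, and no conditioning on the past. It gives both assertions of the theorem at once. Unlike [2] and the hitting time estimate in [1], it does not bound the number of iterations.

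**Paper organization.** Section II gives the model and Section III recalls P–AL–G. Section IV contains the complete proof. Section V treats variants, and Section VI concludes. The Appendix proves two complements that Section IV does not need.

## II. Problem model

This section recalls the parts of the model in [1] that concern the inner loop.

**Network model.** The nodes form a simple connected graph $G$ with $N$ vertices and $M$ edges. We take $N\ge2$. (For $N=1$ there is one block, its first update solves the problem, and the two limits in Theorem 4 are immediate.)

**Optimization model.** We use the following hypotheses.

*Assumption 1.* For $i=1,\dots,N$:

1. The function $f_i:\mathbb R^m\to\mathbb R$ is convex, hence continuous, and $f_i(x)\to\infty$ as $\|x\|\to\infty$.
2. The set $\mathcal X_i\subset\mathbb R^m$ is nonempty, closed, and convex.

Reference [1] also requires the relative interiors of the $\mathcal X_i$ to meet. We do not need that condition.

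Node $i$ stores a copy $x_i$ of $x$ and a further copy $y_{ij}$ for each neighbor $j$. The copies are tied by the constraints $x_i=y_{ij}$ and $y_{ij}=y_{ji}$. List these $n=N+2M$ vectors as the blocks of $z=(z_1,\dots,z_n)$, with $z_i=x_i$ for $i\le N$. The constraints become
$$z_l=z_s,\qquad (l,s)\in\mathcal E,$$
where $\mathcal E$ lists each constraint once. Two blocks are *adjacent* if a constraint ties them. Put $C_l=\mathcal X_l$ for $l\le N$, put $C_l=\mathbb R^m$ for $l>N$, and let $C=C_1\times\dots\times C_n$.

**Communication model.** In each time slot, a node updates its $x_i$, or a message $y_{ij}$ arrives and triggers an update of $y_{ji}$, or a message is lost. Let $\zeta(k)$ be the index of the block updated in slot $k$, with $\zeta(k)=0$ for a lost message. In the model of [1], the $\zeta(k)$ are independent and identically distributed, and
$$P_l=\mathrm{Prob}(\zeta(k)=l)>0,\qquad l=1,\dots,n.$$

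## III. The P–AL–G algorithm

Subsection III-A defines the problem that P–AL–G solves. Subsection III-B writes all of its updates in one form.

### A. Dualization

Fix a penalty $\rho>0$ and a multiplier $\nu_{ls}\in\mathbb R^m$ for each constraint. These multipliers are the variables $\mu_{(i,j)}$ and $\lambda_{\{i,j\}}$ of [1]. With $\|\cdot\|$ the Euclidean norm, the augmented Lagrangian is

$$
L(z)=\sum_{i=1}^N f_i(z_i)+\sum_{(l,s)\in\mathcal E}\Big(\nu_{ls}^\top(z_l-z_s)+\frac\rho2\|z_l-z_s\|^2\Big). \tag{2}
$$

The inner problem is

$$
\text{minimize } L(z)\quad\text{subject to } z\in C. \tag{3}
$$

Let $L^\star$ be its optimal value and $B$ its solution set.

### B. The block updates

An update of block $l$ minimizes $L$ over $z_l\in C_l$ with the other blocks held fixed. Let $\delta_l\ge1$ be the number of blocks adjacent to $z_l$, and let $a_l(z)$ be their average. The penalty terms containing $z_l$ add up to $\frac{\rho\delta_l}{2}\|z_l-a_l(z)\|^2$ plus a quantity independent of $z_l$. After division by $\rho\delta_l$, the update therefore solves

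$$
\text{minimize } g_l(v)+\tfrac12\|v-a_l(z)\|^2\quad\text{subject to } v\in C_l. \tag{4}
$$

Here $\rho\delta_l g_l$ consists of the multiplier terms linear in $z_l$, together with $f_l$ if $l\le N$. Thus $g_l$ is finite, convex, and independent of $z$.

By strong convexity, (4) has exactly one solution. Let $R_l:C\to C$ be the map that replaces $z_l$ by this solution, and let $R_0$ be the identity. Starting from $z(0)\in C$, P–AL–G generates

$$
z(k+1)=R_{\zeta(k+1)}\,z(k). \tag{5}
$$

## IV. Convergence analysis of P–AL–G

We state the theorem, establish two auxiliary lemmas, and then give the proof.

**Assumptions and statement of the result.** The theorem in [1] has one further hypothesis.

*Definition 2 (Block-optimal point).* A point $u\in C$ is block-optimal if no feasible change of a single block lowers $L$. Equivalently, $R_lu=u$ for all $l$.

*Assumption 3.* Every block-optimal point belongs to $B$.

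**Remark.** We keep Assumption 3 to match [1]. For the function (2) it holds automatically, as the Appendix verifies.

*Theorem 4.* Under Assumptions 1 and 3, the iterates (5) satisfy, almost surely:

1. $\lim_{k\to\infty}\operatorname{dist}(z(k),B)=0$;
2. $\lim_{k\to\infty}L(z(k))=L^\star$.

More strongly, $z(k)$ converges to a point of $B$ along every sequence $\{\zeta(k)\}$ in which each of $1,\dots,n$ occurs infinitely often.

Assertions 1 and 2 are [1, Theorem 4].

**Auxiliary lemmas.** Define the block maximum norm by $\|z\|_\infty=\max_l\|z_l\|$.

*Lemma 5 (Bounded sublevel sets).* Every sublevel set of $L$ is bounded.

*Proof.* Completing the squares in (2) gives
$$
L(z)=\sum_{i=1}^N f_i(x_i)+\frac\rho2\sum_{(l,s)\in\mathcal E}\|z_l-z_s+\nu_{ls}/\rho\|^2+\text{const}.
$$
Every summand is bounded below, so on a sublevel set every summand is also bounded above. This bounds each $x_i$ and each difference $x_i-y_{ij}$. ∎

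The next lemma combines averaging with the nonexpansiveness of proximal maps, due to Moreau [11]. We include the usual verification.

*Lemma 6 (Nonexpansive updates).* For all $l$ and all $z,z'\in C$,
$$\|R_lz-R_lz'\|_\infty\le\|z-z'\|_\infty.$$

*Proof.* Let $l\ge1$, and let $p$ and $q$ solve (4) for $a=a_l(z)$ and $b=a_l(z')$, respectively. Strong convexity gives
$$
g_l(p)+\tfrac12\|p-a\|^2+\tfrac12\|p-q\|^2\le g_l(q)+\tfrac12\|q-a\|^2 .
$$
Adding the same inequality with $(p,a)$ and $(q,b)$ exchanged yields $\|p-q\|^2\le(p-q)^\top(a-b)$. Hence $\|p-q\|\le\|a-b\|\le\|z-z'\|_\infty$, the last step because $a-b$ is an average of blocks of $z-z'$. The other blocks do not change. ∎

**Proof of Theorem 4.** Since the $\zeta(k)$ are independent and $P_l>0$, almost surely each of $1,\dots,n$ occurs infinitely often. Fix any sequence with this property.

The values $L(z(k))$ are nonincreasing. By Lemma 5, the iterates therefore have a limit point $u\in C$, and by continuity of $L$,

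$$
L(z(k))\ge L(u)\quad\text{for all }k. \tag{6}
$$

Let $J=\{l:R_lu\ne u\}$. For $l\in J$ we have $L(R_lu)<L(u)$, because the solution of (4) is unique. The maps $R_l$ are continuous by Lemma 6. Hence there is a ball $U=\{z\in C:\|z-u\|_\infty<r\}$, with $r>0$, such that

$$
L(R_lz)<L(u)\quad\text{for all }z\in U,\ l\in J. \tag{7}
$$

Suppose that $z(k)\in U$. By (6) and (7), $\zeta(k+1)\notin J$. The next map applied thus fixes $u$, and Lemma 6 gives

$$
\|z(k+1)-u\|_\infty\le\|z(k)-u\|_\infty .
$$

In particular, $z(k+1)\in U$.

The iterates enter $U$, because $u$ is a limit point. From then on their distance to $u$ never increases, so $z(k)\to u$. From then on, too, no index in $J$ occurs. Every index occurs infinitely often, so $J$ is empty. Thus $u$ is block-optimal, and $u\in B$ by Assumption 3. Both assertions follow from $z(k)\to u\in B$ and the continuity of $L$. ∎

## V. Variants

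Subsections V-A and V-B apply the proof to the other two inner loops of [1]. Subsections V-C and V-D consider objectives other than (2).

### A. The P–AL–MG algorithm

In the multi neighbor variant, node $i$ transmits to all of its neighbors at once, and each neighbor $j$ that receives its message updates $y_{ji}$. These blocks are pairwise nonadjacent. By (4), updating them simultaneously is the same as updating them one after another. The iterates therefore form a subsequence of a sequence (5) in which, almost surely, every block occurs infinitely often, and Theorem 4 applies. The independence of failures on different links, which [1] assumes for this variant, is not needed.

### B. The P–AL–BG algorithm

The broadcast variant has only the blocks $x_1,\dots,x_N$, with one constraint $x_i=x_j$ for each edge of $G$. Its augmented Lagrangian is (2) with $n=N$ and $\mathcal E$ the edge set of $G$. Sections III and IV apply with the $y_{ij}$ omitted.

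### C. Unequal copies of a multiplier

In [1], each end of a link stores a copy of $\lambda_{\{i,j\}}$. The copies $\lambda_{(i,j)}$ and $\lambda_{(j,i)}$ agree in the dual problem and under the exact dual update. After an inexact update they may differ, which adds a linear function to (2). The form (4) and Lemma 6 are unaffected.

Theorem 4 then remains true whenever $B\neq\emptyset$. Indeed, a point of $B$ is fixed by every $R_l$, so Lemma 6 shows that the iterates are bounded. This was the only use of Lemma 5.

The condition $B\ne\emptyset$ is necessary for assertion 1, and with unequal copies it can fail. Take $N=2$, $m=1$, $f_i(x)=|x|$, $\mathcal X_i=\mathbb R$, and $\lambda_{(1,2)}-\lambda_{(2,1)}=3$. Setting every block equal to $-t$, with $t>0$, gives $L=-t$.

### D. General objectives

Lemma 6 uses the quadratic coupling in (2). For a general objective, the almost sure assertions still have a short proof without expectations, given in the Appendix.

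*Theorem 7.* Let $C$ be a product of $n$ closed subsets of $\mathbb R^m$, and let $z(0)\in C$. Let $L:C\to\mathbb R$ be continuous, with $\{z\in C:L(z)\le L(z(0))\}$ bounded. Suppose that every point that cannot be improved by a feasible change of one block minimizes $L$ on $C$. Select the blocks as in Section II and minimize exactly, breaking ties by a fixed rule. Then assertions 1 and 2 of Theorem 4 hold almost surely.

## VI. Conclusion

We proved the convergence theorem of [1] by a pathwise argument. Monotonicity of the objective and nonexpansiveness of the updates confine the iterates to a small ball around a limit point, and inside this ball only updates that fix the point can occur. As long as no block is eventually neglected, the iterates converge to a solution. The Poisson clocks and the independent link failures matter only because they ensure this condition.

## Appendix

**Verification of Assumption 3.** This is a standard property of a smooth convex function plus a block-separable convex function; see, e.g., [6]. Let $u$ be block-optimal, let $w\in C$, and put $d=w-u$. Let $d^{(l)}$ agree with $d$ in block $l$ and vanish elsewhere. The only terms of (2) that couple two blocks are bilinear. Hence, for $0<t\le1$,
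$$
L(u+td)-L(u)=\sum_{l=1}^n\big[L(u+td^{(l)})-L(u)\big]+ct^2,
\qquad c=-\rho\sum_{(l,s)\in\mathcal E}d_l^\top d_s .
$$
Each point $u+td^{(l)}$ lies in $C$, so each bracket is nonnegative. By convexity,
$$L(w)-L(u)\ge\frac{L(u+td)-L(u)}{t}\ge ct.$$
Letting $t\to0$ gives $L(w)\ge L(u)$. ∎

**Proof of Theorem 7.** The iterates stay in a compact sublevel set, on which all the minima involved are attained. Call slot $k+1$ *greedy* if $L(z(k+1))\le L(w)$ for every $w\in C$ that differs from $z(k)$ in at most one block. Whatever the values of $\zeta(1),\dots,\zeta(k)$, at least one nonzero value of $\zeta(k+1)$ makes this slot greedy. Any given $r$ consecutive slots therefore contain no greedy slot with probability at most $(1-\min_{l\ge1}P_l)^r$. So almost surely there are infinitely many greedy slots. (Related events, on which a step achieves a fixed share of the available decrease, appear in [5].)

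We finish with the limit argument used for the greedy method in [7]. Choose greedy slots $k_j+1$, with $k_j\to\infty$, such that $z(k_j)$ converges to some $u\in C$. Write $(v,z_{-l})$ for $z$ with block $l$ replaced by $v$. For every $l$ and every $v\in C_l$, monotonicity and continuity give
$$
L(u)\le L(z(k_j+1))\le L\big(v,z_{-l}(k_j)\big)\longrightarrow L(v,u_{-l}).
$$
Hence $u\in B$, and $L(z(k))$ decreases to $L^\star$. Every limit point of the bounded sequence $z(k)$ then lies in $B$, so $\operatorname{dist}(z(k),B)\to0$. ∎
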